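# Practical Muon Pays for Negative Curvature: Tight Bounds for Finite Newton–Schulz Iterations and Nesterov Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Peng, Wang and Yu (2026) proved a dimension-independent $\mathcal O(T^{-1/4})$ stationarity bound for Muon with finite Newton–Schulz iterations and Nesterov momentum. We determine how far its curvature constant and its Nesterov schedule can be improved. Let the objective have curvature in $[-L_-,L_+]$ with $L_-\ge L_+$, initial gap $D$, and gradient variance $\sigma^2$. For the original five-step quintic on one matrix block, with the learning rate and both momentum coefficients tuned optimally, the worst-case expected average gradient norm has order
$$\sqrt{L_+D/T}+\min\bigl\{\sqrt{L_+D},\ \sigma,\ (L_-D\sigma^2/T)^{1/4}\bigr\}.$$
The lower bound holds on $4\times4$ matrices. Muon therefore needs a factor of order $L_-/L_+$ more iterations than SGD, and it has no vanishing rate under the descent inequality alone. We also prove that globally normalized momentum attains the SGD rate under that inequality. This guarantee is lost on adding the quintic map, the exact polar map, or layer-wise normalization. Finally, the Nesterov rule $\beta_2=1-(1-\beta_1)^a$ has exact rate exponent $\min\{1/4,\,a/(1+2a)\}$.

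## 1 Introduction

Muon averages the stochastic gradients of each weight matrix, optionally applies a Nesterov correction, and passes the normalized result through a few quintic Newton–Schulz steps (Jordan et al., 2024). Peng, Wang and Yu (2026) analyze this iteration and bound its expected average Frobenius gradient norm by $\mathcal O(T^{-1/4})$.

Smoothness enters their proof twice. The descent step needs an upper bound $L_+$ on the curvature. The momentum-drift step needs a Lipschitz gradient, and hence also a lower bound $-L_-$. The analysis of SGD needs only the first bound. Their Appendix D.5 derives a stationarity certificate from an upper quadratic bound alone, but conditionally on a small tracking error. This leaves open whether $L_-$ belongs in the rate. Their Nesterov schedule also carries the restriction $a>1/2$, whose necessity is not addressed.

We show that the full dependence on $L_-$ is necessary for every choice of hyperparameters, and that the restriction can be relaxed only to $a\ge1/2$.

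Earlier lower bounds concern other features of Muon. The closest is that of Tao, Yu, Zou and Zhang (2026). They give matching bounds for exact-polar Muon without Nesterov correction, in fixed dimension and for all constant learning rates and momenta. Their instance has a rotating gradient that cancels in the momentum buffer, and our main instance exploits the same kind of cancellation. Their smoothness constant is two-sided, so their bound does not separate $L_-$ from $L_+$. Neither does the minimax bound of Arjevani et al. (2023).

Do, Dereich and Jentzen (2026) prove non-convergence at fixed momentum under skewed noise. Our bounds also cover momentum tending to one. Parshakova et al. (2026) give convex Lipschitz counterexamples, where the positive curvature is unbounded. On the positive side, Cutkosky and Mehta (2020) prove the $T^{-1/4}$ rate for normalized momentum under a Lipschitz gradient. We remove the lower curvature bound from that result. Table 1 compares the guarantees.

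**Table 1.** Curvature information in stochastic stationarity bounds. The norms and noise model of Tao et al. differ from those in the other rows.

| Work | Method | Nesterov | Curvature in the rate | Type of bound |
|---|---|---|---|---|
| Ghadimi and Lan (2013) | SGD | No | Proof uses only $L_+$ | Upper |
| Cutkosky and Mehta (2020) | Normalized momentum | No | Two-sided | Upper |
| Peng et al. (2026) | Finite Newton–Schulz | Yes | Two-sided | Upper |
| Tao et al. (2026) | Exact polar | No | Two-sided | Matching |
| **Corollary 3.2** | Five-step quintic | Yes | $L_-$, even if $L_+\ll L_-$ | Matching |
| **Theorem 3.4** | Normalized momentum | No | Only $L_+$ | Upper |

The difficulty is that negative curvature normally repels a gradient method, so it is hard to exploit for many steps. The quintic map can reverse this effect. We exhibit two orthogonal subspaces of matrices such that noise in the first changes the sign of the update in the second. A sharp hilltop then confines the iterates. Further noise keeps them on its slope, where the gradient turns too quickly for the momentum to follow.

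Section 2 describes this reversal. Section 3 gives the lower bound and its consequences, and then identifies the parts of the algorithm that cause it. All proofs are in the appendices.

## 2 Preliminary

We write $\|\cdot\|$ for the Frobenius norm, $|\cdot|$ for the Euclidean norm, and $\hat y=y/|y|$, with $\hat0=0$. There is one matrix block unless stated otherwise. Starting from $X_1$ and $M_0=0$, practical Muon computes $G_t=\nabla f(X_t;\xi_t)$ and
$$M_t=\beta_1M_{t-1}+(1-\beta_1)G_t,\qquad N_t=\beta_2M_t+(1-\beta_2)G_t,\qquad X_{t+1}=X_t-\gamma O(N_t).$$
Here $\gamma>0$, $\beta_1\in[0,1)$ and $\beta_2\in[0,1]$. For an SVD $N=U\Sigma V^\top\neq0$, set $O(N)=U\phi(\Sigma/\|N\|)V^\top$, and set $O(0)=0$. With
$$\delta=1-\beta_1,\qquad w=1-\beta_1\beta_2\in[\delta,1],\qquad \lambda=\delta/w,\qquad \nu=\max\{w,\sqrt{\delta/2}\},$$
the recursions give
$$N_t=(1-w)M_{t-1}+wG_t,\qquad M_t=(1-\lambda)M_{t-1}+\lambda N_t.\tag{1}$$

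Call an odd polynomial $\phi$ *admissible* if $0<\ell\le\phi(s)/s\le u$ on $(0,1]$. This is the condition of Peng et al., whose Proposition 3.3 gives
$$\langle N,O(N)\rangle\ge\ell\|N\|,\qquad \|O(N)\|\le u.\tag{2}$$
Throughout, $\phi$ is admissible, and the constants in $\lesssim$ and $\asymp$ depend only on $\phi$.

The original map is the fivefold composition of $P(s)=3.4445s-4.775s^3+2.0315s^5$. Peng et al. show that it is admissible. It also satisfies
$$\phi'(1/2)<0.\tag{3}$$
Indeed, for $s>0$ the derivative $P'$ is negative exactly between its roots $0.5545\ldots$ and $1.0501\ldots$. To three decimals, the orbit of $1/2$ begins $0.500,\ 1.189,\ 0.896,\ 0.824,\ 0.938$. The chain rule thus has two positive factors and three negative ones.

Identify $\mathbb R^4$ with the quaternions and $\mathbb R^3$ with the imaginary quaternions. Let $\mathsf L_z$ be left multiplication by $z$ and $\mathsf R_y$ right multiplication by $y$. Put
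$$[z,y]=\tfrac12(\mathsf L_z+\mathsf R_y)\in\mathbb R^{4\times4},\qquad z,y\in\mathbb R^3.$$

**Proposition 2.1 (Reversed response).** The map $(z,y)\mapsto[z,y]$ is a linear isometry. For $z\ne0$ and $\kappa=|y|/|z|$,
$$O([z,y])=[\,p(\kappa)\hat z,\ -q(\kappa)\hat y\,],$$
where
$$p=\phi(s_+)+\phi(s_-),\qquad q=\phi(s_-)-\phi(s_+),\qquad s_\pm=\frac{1\pm\kappa}{2\sqrt{1+\kappa^2}}.$$
We have $|q|\le u$, and $p>0$ on $[0,1]$. Under (3), there is $\kappa_0\in(0,1)$ with $q>0$ on $(0,\kappa_0)$ and $q(\kappa_0)=0$.

When $0<\kappa<\kappa_0$, the second component of the step therefore points along that of $N_t$ instead of against it.

**Assumption 2.2 (Initial gap).** $F(X_1)-\inf F\le D$, where $D>0$.

**Assumption 2.3 (Upper and lower curvature).** $F$ is continuously differentiable and, for $0<L_+\le L_-\le\infty$ with $L_+$ finite and all $X,V$,
$$-\frac{L_-}2\|V\|^2\le F(X+V)-F(X)-\langle\nabla F(X),V\rangle\le\frac{L_+}2\|V\|^2.$$

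**Assumption 2.4 (Variance).** The samples $\xi_t$ are i.i.d. At every $X$, we have $\mathbb Ef(X;\xi)=F(X)$, $\mathbb E\nabla f(X;\xi)=\nabla F(X)$, and $\mathbb E\|\nabla f(X;\xi)-\nabla F(X)\|^2\le\sigma^2$, where $\sigma>0$.

**Scope of the assumptions.** If $L_-=\infty$, only the descent inequality remains. It implies
$$\|\nabla F(X)\|^2\le2L_+\bigl(F(X)-\inf F\bigr).\tag{4}$$
It also gives the usual bound $2D/(\eta T)+L_+\eta\sigma^2$ on the average squared gradient norm of SGD with step $\eta\le1/L_+$. Large ratios $L_-/L_+$ occur for soft minima $-\tau\log\sum_ie^{-F_i/\tau}$ of $L_+$-smooth functions. Their upper curvature stays at most $L_+$, while their negative curvature can grow like $1/\tau$.

Let $\mathcal R_T(\gamma,\beta_1,\beta_2)$ be the supremum of $T^{-1}\sum_{t=1}^T\mathbb E\|\nabla F(X_t)\|$ over single-block instances of all sizes satisfying these assumptions. For finite $L_-$ the gradient is $L_-$-Lipschitz. Theorem 3.4 of Peng et al., specialized to this case and combined with (4), states
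$$\mathcal R_T\lesssim\frac D{\gamma T}+\frac{\sqrt{L_+D}}{\delta T}+\sigma\nu+\frac{L_-\gamma}\delta.\tag{5}$$
Here we used that their noise factor $\sqrt\delta+\sqrt{2w(w-\delta)}$ is at most $2\sqrt2\,\nu$.

## 3 Main Results

### 3.1 A lower bound for all hyperparameters

Short steps are defeated by a long slope, and insufficient averaging by noise that drives the iterates uphill. The remaining hyperparameters are defeated by confinement to a hill. The theorem records all three effects.

**Theorem 3.1 (Lower bound for practical Muon).** Suppose that (3) holds and $L_-<\infty$. Define
$$\Psi=\max\left\{\frac D{\gamma T},\ \sigma\nu,\ (L_-\gamma\sigma^2)^{1/3},\ \Bigl(\frac{L_-\gamma\sigma w}\delta\Bigr)^{1/2}\right\}.$$
There is $c_\phi>0$, depending only on $\phi$, with the following property. For every $T\ge1$ and every $\gamma,\beta_1,\beta_2$, some instance on $\mathbb R^{4\times4}$ satisfies Assumptions 2.2–2.4 and
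$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(X_t)\|\ge c_\phi\min\{\sqrt{L_+D},\ \sigma,\ \Psi\}.$$
If $\beta_2\ge\beta_1$, then with probability at least $1/2$ the same lower bound holds for $\min_{t\le T}\|\nabla F(X_t)\|$.

The last statement covers both ordinary momentum and the standard Nesterov rule $\beta_2=\beta_1$.

**Corollary 3.2 (Exact tuned rate).** Under (3), for all $T\ge1$ and $L_+\le L_-\le\infty$,
$$\inf_{\gamma,\beta_1,\beta_2}\mathcal R_T\asymp\sqrt{\frac{L_+D}T}+\min\left\{\sqrt{L_+D},\ \sigma,\ \Bigl(\frac{L_-D\sigma^2}T\Bigr)^{1/4}\right\}.$$

For $\varepsilon$ below a small multiple of $\min\{\sigma,\sqrt{L_+D}\}$, optimally tuned Muon thus needs $\Theta(L_-D\sigma^2\varepsilon^{-4})$ iterations to reach accuracy $\varepsilon$. SGD needs $\mathcal O(L_+D\sigma^2\varepsilon^{-4})$ on the same class. If $L_-=\infty$, no choice of momentum improves on $\beta_1=0$ by more than a constant factor.

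**Corollary 3.3 (Sharp Nesterov threshold).** Suppose that (3) holds and $L_-<\infty$. Fix $a>0$ and require $\beta_2=1-(1-\beta_1)^a$. For all sufficiently large $T$,
$$\inf_{\gamma,\beta_1}\mathcal R_T\asymp\sigma\Bigl(\frac{L_-D}{\sigma^2T}\Bigr)^{\min\{1/4,\ a/(1+2a)\}}.$$
In particular, the rate $T^{-1/4}$ is attainable if and only if $a\ge1/2$.

### 3.2 Convergence under the descent inequality

Momentum and normalization do not by themselves cause the dependence on $L_-$. Omitting the Newton–Schulz steps gives $\phi(s)=s$, and the dependence disappears.

**Theorem 3.4 (Globally normalized momentum).** Let $\phi(s)=s$, $\beta_2=1$, $L_-=\infty$ and $\delta T\ge1$. With an absolute constant $C$,
$$\mathcal R_T\le C\left(\frac D{\gamma T}+\sigma\sqrt\delta+\frac{L_+\gamma}\delta\right).$$
For $T\ge\max\{L_+D/\sigma^2,\ \sigma^2/(L_+D)\}$, the choices $\delta=\sqrt{L_+D/(\sigma^2T)}$ and $\gamma=\sqrt{D\delta/(L_+T)}$ give $\mathcal R_T\le3C(L_+D\sigma^2/T)^{1/4}$.

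The proof never bounds the tracking error $M_t-\nabla F(X_t)$. It follows the scalar $\langle\nabla F(X_t),M_t\rangle$, a cross term familiar from Lyapunov analyses of heavy-ball dynamics. Because the step is parallel to $M_t$, upper curvature suffices to control its decrease. Layer-wise normalization and exact orthogonalization both break this parallelism, and both lose the guarantee.

**Proposition 3.5 (Layer-wise and exact-polar updates).** Let $L_-=\infty$. Consider either of these methods:

1. Muon applied separately to three blocks, with any admissible $\phi$, including $\phi(s)=s$.
2. Muon on one block, with $O(N)=UV^\top$ from the compact SVD.

For every $T,\gamma,\beta_1,\beta_2$, there is an instance satisfying Assumptions 2.2–2.4 on the full parameter space, with bounded symmetric noise, such that almost surely
$$\min_{t\le T}\|\nabla F(X_t)\|\ge\tfrac1{10}\min\{\sigma,\sqrt{L_+D}\}.$$

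## 4 Discussion

### 4.1 Momentum and batch size

**Remark 4.1 (Two ways to average noise).** When $L_-=L_+$, momentum and large batches give the same order of sample complexity. When $L_-\gg L_+$, they do not. Muon with $\beta_1=0$ and batches of order $\sigma^2/\varepsilon^2$ reaches accuracy $\varepsilon$ with $\mathcal O(L_+D\sigma^2\varepsilon^{-4})$ samples, by (14) below. Corollary 3.2 shows that momentum with one oracle call per step cannot match this.

### 4.2 Implementation scope

**Remark 4.2 (Other polynomials).** Condition (3) can be weakened to $\phi'(s_0)<0$ for some $s_0\in(0,1/2]$, using $5\times7$ matrices. Choose $\alpha\ge0$ with $s_0=1/(2\sqrt{1+\alpha^2})$, and append the diagonal block $\alpha z^\top$ to each noise or momentum matrix $[z,y]$. Proposition 2.1 then describes the $4\times4$ part of the update, with $s_\pm=(1\pm\kappa)/(2\sqrt{1+\alpha^2+\kappa^2})$. We still have $q'(0)>0>q(1)$. The proof applies with $\sigma/\sqrt{1+\alpha^2}$ in place of $\sigma$.

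**Remark 4.3 (Limits of the results).** The instances depend on the horizon and hyperparameters, and their noise depends on the iterate. The hyperparameters are constant within a run. We use exact arithmetic, with no normalization stabilizer or weight decay, and we do not optimize the dependence on $\phi$. The results are worst-case statements and do not show that these traps occur in network training.

## 5 Conclusion

For the five-step quintic, the tuned bound of Peng et al. has the correct order even when the smoothness constant comes almost entirely from negative curvature. Their Nesterov condition is sharp apart from its endpoint. Globally normalized momentum needs only the descent inequality, so the extra cost comes from changing the direction of the momentum. Two single-block cases remain open under that inequality: nonlinear polynomials that are monotone on $[0,1/2]$, and $\phi(s)=s$ with a Nesterov correction.

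## Appendix A. Useful Lemmas

**Proof of Proposition 2.1.** The matrices $\mathsf L_z$ and $\mathsf R_y$ are skew-symmetric and commute. Their squares are $-|z|^2I$ and $-|y|^2I$. Checking the three imaginary units gives $\operatorname{tr}(\mathsf L_z\mathsf R_y)=0$. Hence $\|[z,y]\|^2=|z|^2+|y|^2$.

The formula for $O$ is immediate if $y=0$. Otherwise $S=-\mathsf L_{\hat z}\mathsf R_{\hat y}$ is symmetric, $S^2=I$, and $\mathsf L_{\hat z}S=\mathsf R_{\hat y}$. Thus $[z,y]=\mathsf L_{\hat z}(|z|I+|y|S)/2$. Since $\mathsf L_{\hat z}$ is orthogonal and $\phi$ is odd,
$$O([z,y])=\mathsf L_{\hat z}\Bigl(\phi(s_+)\frac{I+S}2+\phi(s_-)\frac{I-S}2\Bigr)=[p\hat z,-q\hat y].$$
Admissibility gives $p>0$ on $[0,1]$, and (2) gives $|q|\le u$. Finally $q(0)=0$, $q'(0)=-\phi'(1/2)>0$ and $q(1)=-\phi(1/\sqrt2)<0$. Let $\kappa_0$ be the first positive zero of $q$. ∎

It is convenient to choose the noise as a function of the history, meaning the sequence of earlier noise values. The next lemma turns such a rule into an i.i.d. oracle whenever distinct histories end at distinct points.

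**Lemma A.1 (Prescribing the oracle).** Let $P_1,\dots,P_j$ be distinct points. Let $E_1,\dots,E_j$ be centered, finitely supported random matrices with $\mathbb E\|E_i\|^2\le\sigma^2$. Some $f$ satisfying Assumption 2.4 has $\nabla f(P_i;\xi)-\nabla F(P_i)$ distributed as $E_i$ for every $i$.

*Proof.* Choose $\rho>0$ so that the balls of radius $\rho$ about the $P_i$ are disjoint. Put $\Theta(V)=(1-\|V\|^2/\rho^2)_+^2V$. This map is $C^1$. With $x=\|V\|^2/\rho^2\le1$, its Jacobian is symmetric with eigenvalues $(1-x)^2$ and $(1-x)(1-5x)$. The Jacobian therefore has operator norm at most $1$, and it is the identity at $0$. Take $\xi=(E_1,\dots,E_j)$ and
$$f(X;\xi)=F(X)+\sum_i\langle E_i,\Theta(X-P_i)\rangle.\qquad∎$$

For $X\in\mathbb R^{4\times4}$, let $[0,y(X)]$ be its orthogonal projection onto $\{[0,y]:y\in\mathbb R^3\}$. Write $y_t=y(X_t)$.

Suppose that $M_{t-1}=[z,m]$ and $\nabla F(X_t)=[0,g]$. A *carrier step* draws a centered, finitely supported $\zeta\in\mathbb R^3$ and uses the noise $[\pm rd,\zeta]$. Here $r>0$, the sign is an independent fair coin, and $d$ is a unit vector orthogonal to $z$ that may depend on $\zeta$. This noise is centered and has variance $r^2+\mathbb E|\zeta|^2$.

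**Lemma A.2 (Carrier steps).** In a carrier step put
$$A^2=(1-w)^2|z|^2+w^2r^2,\qquad n=(1-w)m+w(g+\zeta).$$
The new momentum $[z^+,m^+]$ and the new position satisfy
$$|z^+|^2=\beta_1^2|z|^2+\delta^2r^2,\qquad m^+=\beta_1m+\delta(g+\zeta),\qquad y_{t+1}=y_t+\gamma q(|n|/A)\,\hat n.\tag{6}$$
These quantities do not depend on $d$. Over finitely many carrier steps with $|n|\le A$, the vectors $d$ can be chosen so that all new histories end at distinct points outside any given finite set.

*Proof.* By (1), $N_t=[(1-w)z\pm wrd,\ n]$, and its first component has norm $A$. Proposition 2.1 gives (6).

Choose the vectors $d$ in order of time, separately for each history and each value of $\zeta$. The first component of the step is $-\gamma p(|n|/A)\,((1-w)z\pm wrd)/A$. Since $p>0$, this is injective in $\pm d$. Each point already used thus excludes at most two values of $d$, and infinitely many are available. ∎

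Given $\varepsilon>0$ and $R'\ge R\ge\varepsilon/L_-$, define the *hill*
$$F(X)=\int_{|y(X)|}^\infty\psi(x)\,dx,\qquad \psi(x)=\Bigl(\min\{\varepsilon-L_-(R-x),\ \varepsilon,\ \varepsilon-L_+(x-R')\}\Bigr)_+.\tag{7}$$
Its gradient $[0,-\psi(|y|)\hat y]$ is Lipschitz and has norm at most $\varepsilon$. The norm equals $\varepsilon$ on the *slope* $R\le|y|\le R'$.

Almost everywhere, the Hessian eigenvalues are $0$, $-\psi'(|y|)$ and $-\psi(|y|)/|y|$. Since $\psi(x)\le L_-x$, they lie in $[-L_-,L_+]$, so Assumption 2.3 holds. Also $\inf F=0$, and on the slope
$$F(X)=\varepsilon(R'-|y|)+\frac{\varepsilon^2}{2L_+}.\tag{8}$$

**Lemma A.3 (Extreme learning rates).** Suppose that $\varepsilon^2\le L_+D$ and that either $\gamma\le D/(2u\varepsilon T)$ or $\gamma\ge2\varepsilon/(\ell L_+)$. Then some noiseless instance on $\mathbb R^{4\times4}$ has $\|\nabla F(X_t)\|\ge\varepsilon$ for all $t\le T$.

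*Proof.* It suffices to treat finite $L_-$. In the first case use (7) with $R=\varepsilon/L_-$, $R'=R+2\gamma uT$ and $|y_1|=R+\gamma uT$. Steps have length at most $\gamma u$, so the iterates stay on the slope. The gap is at most $D$ by (8).

In the second case let $x$ be the $(1,1)$ entry of $X$. Take $F=L_+x^2/2$ and $x_1=\varepsilon/L_+$. As in Gonon et al. (2026), the iterates stay on the lattice $x_1+\gamma\phi(1)\mathbb Z$. Its spacing is at least $2x_1$, so $|x_t|\ge x_1$. ∎

The last lemma provides a configuration of gradient and momentum whose lengths and angle are exactly preserved.

**Lemma A.4 (An invariant configuration).** Let $\varepsilon>0$, $K\ge2$, $\delta K\le1$ and $w\le\delta\sqrt K$. Put $k=1/(\delta K^2)$. There are positive numbers $\mu,\chi,\tau,b$ with
$$\tfrac12(\delta K\varepsilon)^2\le\mu\le2(\delta K\varepsilon)^2,\qquad \mu\le b^2\le5\mu,\qquad \tau^2\le8K\varepsilon^2,\qquad \chi^2\mu\le\frac{2\varepsilon^2}K,\tag{9}$$
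for which the following holds. Suppose that
$$|g|=\varepsilon,\qquad|m|^2=\mu,\qquad\langle g,m\rangle=-\chi\mu,\tag{10}$$
and that $\zeta$ has norm $\tau$ and is orthogonal to $g$ and $m$. Then $n=(1-w)m+w(g+\zeta)$ has norm $b$. Moreover, $g^+=g-kn$ and $m^+=\beta_1m+\delta(g+\zeta)$ again satisfy (10). Pairs satisfying (10) exist in $\mathbb R^3$.

*Proof.* Define
$$\chi=\frac{k(2w-\delta)}{2\delta},\qquad \Lambda=1-\frac\delta2+(w-\delta)\chi,\qquad \mu=\frac{\delta\varepsilon^2}{k\Lambda},$$
$$\Gamma=\frac\mu\delta(2-\delta+2\beta_1\chi),\qquad \tau^2=\Gamma-\varepsilon^2,\qquad b^2=\mu\Bigl(1+\frac{2w(w-\delta)(1+\chi)}\delta\Bigr).$$

*Bounds.* We have $\chi\le kw/\delta$ and $w\chi\le kw^2/\delta\le1/K$. Hence $\Lambda\in[1/2,2]$, which gives the bounds on $\mu$. Next,
$$1\le\frac{b^2}\mu\le1+2\delta K+\frac2{\sqrt K}\le5,\qquad \frac{\chi^2\mu}{\varepsilon^2}\le\frac{kw^2}{\delta\Lambda}\le\frac2K,$$
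$$\Gamma\le\frac{2(1+\chi)\mu}\delta\le4\varepsilon^2\Bigl(\delta K^2+\frac w\delta\Bigr)\le8K\varepsilon^2.$$
Since $\chi^2\mu\le\varepsilon^2$, pairs satisfying (10) exist. Substitution gives
$$\tau^2=\frac\mu\delta\Bigl(2-\delta-\frac{k\delta}2+k(w-\delta)\Bigl(\frac{2\beta_1}\delta-\chi\Bigr)\Bigr).$$
This is positive, because $\delta\le1/2$, $k\delta\le kw\le1$ and $\chi\le1/\delta\le2\beta_1/\delta$.

*Invariance.* We have $|g+\zeta|^2=\Gamma$ and $\langle g+\zeta,m\rangle=-\chi\mu$. Expanding and substituting the definitions gives
$$\begin{aligned}|m^+|^2&=\beta_1^2\mu-2\beta_1\delta\chi\mu+\delta^2\Gamma=\mu,\\ |n|^2&=(1-w)^2\mu-2w(1-w)\chi\mu+w^2\Gamma=b^2,\\ \langle g,n\rangle&=w\varepsilon^2-(1-w)\chi\mu=kb^2/2.\end{aligned}$$
The last two identities imply $|g^+|=\varepsilon$. Taking squared norms in $m^+-\lambda n=(1-\lambda)m$ gives $2\langle n,m^+\rangle=(2-\lambda)\mu+\lambda b^2$. Since $k(2-\lambda)/2=\lambda\chi$,
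$$\langle g^+,m^+\rangle=-(1-\lambda)\chi\mu+\frac{\lambda kb^2}2-\frac k2\bigl((2-\lambda)\mu+\lambda b^2\bigr)=-\chi\mu.\qquad∎$$

## Appendix B. Proof of Theorem 3.1

Set
$$c_1=\frac{\kappa_0^2}{1000},\qquad q_*=\min_{[\kappa_0/4,\,3\kappa_0/4]}q>0,\qquad \varepsilon=c\min\{\sqrt{L_+D},\sigma,\Psi\}.$$
The constant $c\in(0,1)$ will be subject to finitely many smallness conditions, each depending only on $\phi$. By Lemma A.3 we may assume
$$\frac D{2u\varepsilon T}<\gamma<\frac{2\varepsilon}{\ell L_+}.\tag{11}$$
Each case below uses a hill (7) and a history-dependent noise rule for $T$ steps. Every carrier step will have $|n|\le\kappa_0A$. Lemmas A.2 and A.1 then supply an oracle satisfying Assumption 2.4.

**Step 1: Uphill motion when $\varepsilon\le\kappa_0\sigma\nu/2$.** Take $R=\varepsilon/L_-$, $R'=R+\gamma uT$ and $|y_1|=R'$. The gap is at most $D$ by (8). Use carrier steps with $\zeta=0$ and $r=\sigma/2$.

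Suppose that $g=-\varepsilon\hat y_1$ up to time $t$, and put $x=1-\beta_1^{t-1}$. By (6),
$$|n|=\varepsilon\bigl(w+(1-w)x\bigr),\qquad |z|^2=\frac{\delta r^2(1-\beta_1^{2(t-1)})}{2-\delta}\ge\frac{\delta r^2x^2}{2-\delta}.$$
Cauchy–Schwarz gives
$$\bigl(w+(1-w)x\bigr)^2\le\frac2\delta\Bigl(w^2+\frac{\delta(1-w)^2x^2}{2-\delta}\Bigr).\tag{12}$$
Together with $|n|\le\varepsilon$ and $A\ge wr$, this yields $|n|/A\le\varepsilon/(r\nu)\le\kappa_0$. So $y_t$ moves radially inward by an amount in $[0,\gamma u]$. By induction, all $T$ iterates lie on the slope.

**Step 2: Reduction of the remaining cases.** Assume from now on that $\varepsilon>\kappa_0\sigma\nu/2$. With (11) and small $c$, this shows that $\Psi$ equals one of its last two terms. Hence
$$\varepsilon^2\le c^2L_-\gamma\sigma\max\{\sigma/\varepsilon,\ w/\delta\}.\tag{13}$$
Put $K=\lfloor c_1\sigma^2/\varepsilon^2\rfloor$. For small $c$ we have $K\ge c_1\sigma^2/(2\varepsilon^2)\ge256$. Since $\delta\le2\nu^2<8\varepsilon^2/(\kappa_0\sigma)^2$, we also have $\delta K\le1$.

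**Step 3: Confinement to a sphere when $w\le\delta\sqrt K$.** Here $w/\delta\le\sigma/\varepsilon$, so (13) gives $\varepsilon^3\le c^2L_-\gamma\sigma^2$. Take the numbers of Lemma A.4 and a pair $(g_*,m_*)$ satisfying (10). Put
$$s=\gamma q(\kappa_0/2),\qquad \rho=\frac{\varepsilon s}{kb},\qquad y_*=-\frac\rho\varepsilon g_*.$$
By (9), $sK/4\le\rho\le2sK$. The hill will be chosen with the sphere $|y|=\rho$ on its slope, so that $g=-\varepsilon y/\rho$ there.

*The stationary phase.* Choose $r>0$ and $z_*\in\mathbb R^3$ such that
$$|z_*|^2=\frac{\delta r^2}{2-\delta},\qquad (1-w)^2|z_*|^2+w^2r^2=\Bigl(\frac{2b}{\kappa_0}\Bigr)^2.$$
Start from position $[0,y_*]$ and momentum $M_*=[z_*,m_*]$. Use carrier steps with this $r$. Let $\zeta$ be a fair random sign times a vector of norm $\tau$ orthogonal to $g$ and $m$.

By (6), $|z|$ stays constant, so $A=2b/\kappa_0$. If (10) holds, then $|n|=b$, and $y$ moves by $sn/b$. This replaces $-\varepsilon y/\rho$ by $g-kn$. Lemma A.4 now shows inductively that (10) and $|y|=\rho$ hold on every path.

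Inequality (12) with $x=1$ gives $r^2\le2A^2/\delta\le80\delta K^2\varepsilon^2/\kappa_0^2$. Consequently
$$r^2+\tau^2\le\frac{88K\varepsilon^2}{\kappa_0^2}\le\sigma^2,\qquad \|M_*\|\le\sqrt{\delta r^2+\mu}\le\frac{10\delta K\varepsilon}{\kappa_0}.$$

*Reaching this phase from $M_0=0$.* We prescribe the first $K$ stochastic gradients and restore unbiasedness by a rare large value. This is a standard device; see, for example, Arjevani et al. (2023). Put
$$X_1=[0,y_*]+K\gamma O(M_*),\qquad \bar G=\frac{M_*}{1-\beta_1^K}.$$
Since $\delta K\le1$, we have $1-\beta_1^K\ge\delta K/2$, and so $\|\bar G\|\le20\varepsilon/\kappa_0$.

For $t\le K$, let $V_t=\bar G-\nabla F(X_t)$. Use the noise $V_t$ with probability $1-1/(2K)$ and $-(2K-1)V_t$ otherwise. It is centered, with variance at most $2K(21\varepsilon/\kappa_0)^2\le\sigma^2$. We prescribe nothing for histories that contain the second outcome.

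With probability at least $1/2$, we have $G_t=\bar G$ for all $t\le K$. Each $N_t$ is then a positive multiple of $M_*$. The iterates $X_t=X_1-(t-1)\gamma O(M_*)$, $t\le K+1$, are distinct by (2). They end at $X_{K+1}=[0,y_*]$ with $M_K=M_*$.

*The hill.* The points $y_1,\dots,y_{K+1}$ lie on a segment parallel to $m_*$ that ends at $y_*$. By (9), the squared cosine between $y_*$ and $m_*$ is at most $2/K$. Their norms therefore lie between
$$R=\rho(1-2/K)\qquad\text{and}\qquad R'=\max\{\rho,|y_1|\}.$$
Use these radii in (7). They are allowed because, for small $c$,
$$R\ge\frac{sK}8\ge\frac{q_*c_1\gamma\sigma^2}{16\varepsilon^2}\ge\frac{q_*c_1}{16c^2}\cdot\frac\varepsilon{L_-}\ge\frac\varepsilon{L_-}.$$
Moreover $R'-|y_1|\le2\rho/K\le4\gamma u$. By (8) and (11), the gap is at most $(8u/\ell+1)\varepsilon^2/L_+\le D$. With probability at least $1/2$, every iterate lies on the slope.

**Step 4: Repeated crossings when $w>\delta\sqrt K$.** Now $\lambda<1/16$. Put
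$$A=\sigma w/2,\qquad b=\kappa_0A,\qquad R=\max\{\varepsilon/L_-,\ \gamma u\},\qquad R'=3R.$$
Step 2 gives $b<\varepsilon$. For $c\le\kappa_0/32$ we also have $w\le1/16$ and $w\varepsilon\le b/16$.

At each step choose $r$ by $w^2r^2=A^2-(1-w)^2|z|^2$. The second identity in (1) shows inductively that $|z|\le A$. Thus $0<r\le\sigma/2$, and the first component of $N_t$ always has norm $A$.

The vectors $y,m,g,\zeta,n$ will stay on one line, so we treat them as scalars. Start at $y_1=3R$, where the gap is at most $D$. The noise rule alternates between two phases.

*Waiting.* Suppose that $y\in[2R,3R]$ and $m\in(-b/2,b]$, as is true initially. Then $g=-\varepsilon$ and $(1-w)m+wg\in[-b,b]$. We can therefore choose a centered $\zeta$ for which $n\in\{-b,b\}$. Its variance is at most $b^2/w^2\le\sigma^2/4$, so the total variance is at most $\sigma^2$.

Since $q(\kappa_0)=0$, the coordinate $y$ does not move. Also $m^+=(1-\lambda)m+\lambda n\in[-9b/16,b]$. Continue until $m\le-b/2$, if that ever happens.

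*Crossing.* Now $m\in[-9b/16,-b/2]$. Use $\zeta=0$ until $y\le-2R$. Put $H=\lceil5R/(\gamma q_*)\rceil\le6R/(\gamma q_*)$.

Since $\sigma/\varepsilon\le\sqrt{2K/c_1}\le\sqrt{2/c_1}\,w/\delta$, inequality (13) gives
$$\frac{\delta\varepsilon R}{\gamma\sigma w}\le\max\bigl\{c^2\sqrt{2/c_1},\ cu\bigr\}.$$
Thus $2\delta\varepsilon H\le b/8$ for small $c$. While $|m|\le b$, each step changes $m$ by $\delta|g-m|\le2\delta\varepsilon$. For the first $H$ steps of the crossing we therefore have
$$m\in[-11b/16,-3b/8],\qquad n=(1-w)m+wg\in[-3b/4,-b/4].$$
By (6), each of these steps decreases $y$ by an amount between $\gamma q_*$ and $\gamma u\le R$. The crossing ends within $H$ steps, with $y\in[-3R,-2R]$ and $m\in[-b,b/2)$. This is the waiting condition with signs reversed, and we repeat the mirrored rule.

*Counting.* Each crossing begins with at least $R/(\gamma u)$ iterates on the slope. It later has at most $2R/(\gamma q_*)+1\le3R/(\gamma q_*)$ iterates with $|y|<R$. All other iterates lie on the slope. On every path, the fraction of the first $T$ iterates on the slope is thus at least $(1+3u/q_*)^{-1}\ge q_*/(4u)$.

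In every case the expected average gradient norm is at least $q_*\varepsilon/(4u)$. If $\beta_2\ge\beta_1$, then $w\le2\delta$ and Step 4 does not arise. The other cases bound all $T$ gradients simultaneously with probability at least $1/2$. ∎

## Appendix C. Proofs of Corollaries 3.2 and 3.3

**Proof of Corollary 3.2.** The first and third terms of $\Psi$ give
$$\Psi^4\ge\frac D{\gamma T}\cdot L_-\gamma\sigma^2=\frac{L_-D\sigma^2}T.$$
Theorem 3.1 yields the minimum in the claimed lower bound. For $L_-=\infty$, apply it with a sufficiently large finite value.

For the other term take $\varepsilon^2=\ell L_+D/(4uT)$. Then $D/(2u\varepsilon T)=2\varepsilon/(\ell L_+)$, so Lemma A.3 applies to every $\gamma$.

We match the three entries of the minimum separately. First, (4), the descent inequality and $\|X_t-X_1\|\le\gamma uT$ give
$$\|\nabla F(X_t)\|\le\sqrt{2L_+D}+L_+\gamma uT.$$
Letting $\gamma\to0$ handles the first entry.

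Second, let $\beta_1=0$, so that $N_t=G_t$. By (2),
$$\langle\nabla F(X_t),O(G_t)\rangle\ge\ell\|\nabla F(X_t)\|-(\ell+u)\|G_t-\nabla F(X_t)\|.$$
Summing the descent inequality with $\gamma=\sqrt{D/(L_+T)}$ gives
$$\mathcal R_T\lesssim\sqrt{L_+D/T}+\sigma.\tag{14}$$

Third, if $\delta T\ge1$ and $\gamma=\sqrt{D\delta/(L_-T)}$, then (5) gives
$$\mathcal R_T\lesssim\sqrt{L_-D/(\delta T)}+\sigma\nu.\tag{15}$$
Suppose that $(L_-D\sigma^2/T)^{1/4}$ is the smallest entry, and put $\delta=\sqrt{L_-D/(\sigma^2T)}$. Comparison with $\sigma$ gives $\delta\le1$. Comparison with $\sqrt{L_+D}\le\sqrt{L_-D}$ gives $\delta T\ge1$. Taking $\beta_2=1$ in (15) completes the proof. ∎

**Proof of Corollary 3.3.** Put $x=L_-D/(\sigma^2T)$ and $\bar a=\min\{a,1/2\}$. The rule gives $\delta^a\le w\le\delta+\delta^a$, so $\nu\le2\delta^{\bar a}$. For large $T$, the choice $\delta=x^{1/(1+2\bar a)}$ lies in $[1/T,1]$. Then (15) gives $\mathcal R_T\lesssim\sigma x^{\bar a/(1+2\bar a)}$.

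For $a\ge1/2$, the lower bound follows from Corollary 3.2. For $a<1/2$, use $\delta\le w^{1/a}$ and $w\le\Psi/\sigma$. The first and fourth terms of $\Psi$ give
$$\Psi^3\ge\frac{L_-D\sigma}T\cdot\frac w\delta\ge\sigma^3x\,w^{1-1/a}\ge\sigma^3x\,(\sigma/\Psi)^{1/a-1}.$$
Hence $\Psi\ge\sigma x^{a/(1+2a)}$. For large $T$ this quantity is below $\min\{\sigma,\sqrt{L_+D}\}$, and Theorem 3.1 applies. ∎

## Appendix D. Proofs of the results under the descent inequality

### D.1 Proof of Theorem 3.4

We use the inequality of Dubins and Savage (1965). If $S_t$ is a real square-integrable martingale with $S_0=0$, and $V_t$ is the sum of the conditional variances of its increments up to time $t$, then
$$\mathbb P(S_t\ge x+bV_t\text{ for some }t)\le\frac1{1+bx}\qquad(x,b>0).\tag{16}$$
Write $\beta=\beta_1$, $g_t=\nabla F(X_t)$, $E_t=G_t-g_t$, $O_t=O(M_t)$ and $h=L_+\gamma/\delta$. Define
$$\begin{aligned}Q_t&=\delta\sum_{j\le t}\beta^{t-j}\|g_j\|^2,&Y_t&=\delta\sum_{j\le t}\beta^{t-j}\langle g_j,E_j\rangle,\\ Z_t&=\delta\sum_{j\le t}\beta^{t-j}E_j,&W_t&=\delta\sum_{j\le t}\beta^{t-j}\|Z_j\|.\end{aligned}$$
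Steps are bounded, so each $g_t$ is bounded and the martingales below are square-integrable. Cauchy–Schwarz gives
$$\delta\sum_{j\le t}\beta^{t-j}\|g_j\|\le\sqrt{Q_t},\qquad \|M_t\|\le\sqrt{Q_t}+\|Z_t\|.\tag{17}$$

**Step 1: An alignment recursion.** Add the descent inequalities based at $X_t$ and $X_{t+1}$ to get
$$\langle g_{t+1}-g_t,X_{t+1}-X_t\rangle\le L_+\|X_{t+1}-X_t\|^2.$$
The step is $-\gamma M_t/\|M_t\|$, so $\langle g_{t+1},M_t\rangle\ge\langle g_t,M_t\rangle-L_+\gamma\|M_t\|$. This also holds when $M_t=0$. Insert it into the momentum recursion and unroll:
$$\langle g_t,M_t\rangle\ge Q_t+Y_t-L_+\gamma\sum_{j<t}\beta^{t-j}\|M_j\|.$$
We have $\beta^{t-j}Q_j\le Q_t$ and $\sum_{i\ge1}\beta^{i/2}\le2/\delta$. With (17), these give
$$\langle g_t,M_t\rangle\ge Q_t+Y_t-2h\sqrt{Q_t}-hW_t.\tag{18}$$

**Step 2: Noise over one momentum window.** Let $I$ consist of $n=\lfloor1/\delta\rfloor$ consecutive times ending at $\tau$. For $t\in I$ we have $\beta^{\tau-t}\ge1/e$, with $0^0=1$. Set
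$$r_I=h+\max_{t\in I}\|Z_t\|+\max_{t\in I}W_t+\max_{t\in I}\sqrt{(-Y_t-Q_t/4)_+}.$$
The martingale $\beta^{\tau-t}Z_t$, $t\le\tau$, has terminal second moment at most $\delta\sigma^2$. Doob's inequality bounds the expectation of the first maximum by $2e\sigma\sqrt\delta$. The second maximum is at most $eW_\tau$, whose expectation is at most $e\sigma\sqrt\delta$.

For the third, the martingale $S_t=-\beta^{\tau-t}Y_t$ has $V_t\le\delta\sigma^2\beta^{\tau-t}Q_t$. For $t\in I$ it follows that
$$(-Y_t-Q_t/4)_+\le e\Bigl(S_t-\frac{V_t}{4\delta\sigma^2}\Bigr)_+.$$
By (16), the third maximum has expectation at most
$$\sqrt e\int_0^\infty\frac{dv}{1+v^2/(4\delta\sigma^2)}=\pi\sqrt e\,\sigma\sqrt\delta.$$
Altogether,
$$\mathbb Er_I\le h+14\sigma\sqrt\delta.\tag{19}$$

**Step 3: Alignment over one window.** Call $t\in I$ good if $\sqrt{Q_t}\ge10r_I$, and bad otherwise. At a good time, (18) and (17) give
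$$\langle g_t,M_t\rangle\ge\tfrac34Q_t-2r_I\sqrt{Q_t}-2r_I^2\ge\tfrac12Q_t,\qquad \|M_t\|\le1.1\sqrt{Q_t}.$$
Hence $\langle g_t,O_t\rangle\ge\sqrt{Q_t}/3$. At a bad time,
$$\langle g_t,O_t\rangle\ge-\|g_t\|\ge\sqrt{Q_t}/3-4r_I-\|g_t\|.$$
If there are bad times in $I$, let $t_*$ be the last one. Cauchy–Schwarz and $1/\delta\le2n$ give
$$\sum_{t\in I,\ t\le t_*}\|g_t\|\le\sqrt{neQ_{t_*}/\delta}\le24nr_I.$$
Therefore, on every path,
$$\sum_{t\in I}\langle g_t,O_t\rangle\ge\frac13\sum_{t\in I}\sqrt{Q_t}-28nr_I.\tag{20}$$

**Step 4: Telescoping.** For the analysis, continue the iteration to a multiple $T'$ of $n$ with $2T\le T'\le3T$. This is possible because $n\le T$. The descent inequality gives
$$\sum_{t\le T'}\langle g_t,O_t\rangle\le D/\gamma+T'h/2.$$
By (17) and $\beta^T\le1/e$,
$$\sum_{t\le T'}\sqrt{Q_t}\ge\sum_{j\le T}(1-\beta^{T'-j+1})\|g_j\|\ge\frac12\sum_{j\le T}\|g_j\|.$$
Sum (20) over the $T'/n$ windows and apply (19):
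$$\frac16\sum_{t\le T}\mathbb E\|g_t\|\le\frac D\gamma+\frac{3Th}2+84T\bigl(h+14\sigma\sqrt\delta\bigr).$$
This proves the bound. The stated tuning has $1/T\le\delta\le1$ and makes its three terms equal. ∎

### D.2 Proof of Proposition 3.5

Put $\varepsilon=\min\{\sigma,\sqrt{L_+D}\}/10$. In the first case the blocks are two scalars $x,x'$ and a row $v\in\mathbb R^{1\times T}$, all initially zero. A scalar block with nonzero input moves by $s=\gamma\phi(1)$.

**The objective.** For small $\eta>0$, let $\Phi$ be an even $C^1$ function with
$$\Phi'(\theta)=-\varepsilon\theta/\eta\quad(0\le\theta\le\eta),\qquad \Phi'(\theta)=-\bigl(\varepsilon-L_+(\theta-\eta)/8\bigr)_+\quad(\theta\ge\eta).$$
Define
$$F=\Phi(\theta(x,x')),\qquad \theta(x,x')=x-x'-\eta\cos\frac{\pi(x+x')}{2s}.$$
The gradient of $F$ is Lipschitz. Almost everywhere, its largest Hessian eigenvalue is at most $(L_+/8)|\nabla\theta|^2+\varepsilon\|\nabla^2\theta\|_{\rm op}$. This tends uniformly to $L_+/4$ as $\eta\to0$. The range of $\Phi$ has length $\varepsilon\eta/2+4\varepsilon^2/L_+$. So Assumptions 2.2 and 2.3 hold for small $\eta$. At $x=x'=js$ with $j\in\mathbb Z$,
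$$\nabla F=(-1)^j\varepsilon\,(1,-1,0).\tag{21}$$

**The noise.** At time $t$ use the noise $\omega_t(r_t,\ r_t,\ \sigma e_t^\top/2)$, where $\omega_t$ is a fair sign and $e_t$ is the $t$-th basis vector. A fresh noise coordinate at each step was also used by Drori and Shamir (2020). Let $z_t=\beta_1z_{t-1}+\delta\omega_tr_t$, with $z_0=0$. Choose $r_t=\sigma/2$ if $(1-w)|z_{t-1}|\le w\sigma/4$, and $r_t=0$ otherwise. The noise has norm at most $\sigma$, and
$$n_t=(1-w)z_{t-1}+w\omega_tr_t\quad\text{satisfies}\quad|n_t|\ge w\sigma/4.$$
The $j$-th entry of $v_t$ is zero for $j\ge t$ and has sign $-\omega_j$ for $j<t$. Distinct histories therefore end at distinct points. Lemma A.1 gives an oracle, whose noise is bounded and symmetric everywhere.

**The trajectory.** Suppose that $x$ and $x'$ have moved together by $\pm s$ at every step before $t$. By (21), the gradients so far alternate in sign, so their exponential average has scalar entries of size at most $\delta\varepsilon$. The scalar blocks of $N_t$ are thus $n_t+d_t$ and $n_t-d_t$, where
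$$|d_t|\le(\delta+w)\varepsilon\le2w\varepsilon<w\sigma/4.$$
They have the same nonzero sign, so $x$ and $x'$ move together again. By induction, every gradient has norm $\sqrt2\,\varepsilon$.

For the second case, place $x$, $x'$ and $v$ as the diagonal blocks of one $3\times(T+2)$ matrix. The exact polar map acts on these blocks separately, so the same argument applies with $s=\gamma$. ∎
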